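# Learning via Hidden Differential Equations: Sparse Polynomials in an Unknown Basis in Quasi-Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A polynomial with $n$ variables, degree $d$ and $s$ monomials can be learned from value queries in polynomial time, provided that the learner knows the coordinates in which it is sparse. When an unknown invertible affine map hides these coordinates, finding them is NP-hard, and the known worst-case learners take exponential time. We give a randomized algorithm that learns every such polynomial exactly in time $(nd)^{O(\log s)}$, with no assumption on the monomials, the coefficients or the map. The learner computes the linear differential equations of order $O(\log s)$ that the target satisfies, records initial data on a subspace of dimension $O(\log s)$, and predicts by solving the equations. It also handles nonlinear changes of coordinates and targets that are steerable under an unknown symmetry. Under combinatorial conditions on the exponents, the equations reveal the hidden coordinates as well. This gives polynomial-time proper learning of random sparse polynomials of every degree above a constant, where earlier guarantees did not extend beyond degree about $\sqrt n$.

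## 1 Introduction

Sparsity is a standard explanation of why functions of many variables can be learned. Its classical instance is the class of sparse polynomials, which is learnable from membership queries in polynomial time (Zippel, 1979; Ben-Or and Tiwari, 1988; Schapire and Sellie, 1996). These results assume that the right features are given. In representation learning they are not, and a single monomial in hidden linear features can have exponentially many terms in the observed variables. This raises a basic question: *is a sparse polynomial still learnable when its basis is unknown?*

The algorithmic study of this class, known as the *orbits of sparse polynomials*, goes back to Grigoriev and Karpinski (1993). Baraskar et al. (2024b) describe two obstacles to learning it. First, they prove that it is NP-hard to decide whether a sparsifying basis exists. Second, the usual way to avoid such hardness is to learn a read-once oblivious branching program, but this class requires programs of exponential size (Saha and Thankey, 2021). Medini and Shpilka (2021) learned several other orbit classes, and for this one obtained only a hitting set. To our knowledge, the best worst-case learning times were polynomial in $\binom{n+d}{d}$ or in $ns2^d$.

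We show that the class is learnable in quasi-polynomial time. A sparse polynomial satisfies many linear differential equations of low order with low-degree coefficients. This property survives an affine change of coordinates, and the equations can be found by linear algebra. We prove that there are enough of them to compute the function everywhere from a small amount of initial data. The hidden basis is never needed.

**Contributions:**

1. An exact learner for all sparse polynomials in an unknown basis, running in time $(nd)^{O(\log s)}$ (Cor. 1).
2. A general condition for learning from differential equations (Thm. 1). It also covers unknown symmetries, nonlinear mixing and low-rank models (Thm. 2, App. A.6).
3. Conditions under which the hidden features can be recovered (Thm. 3). They give polynomial-time proper learning of random sparse polynomials with no upper limit on the degree (Prop. 1).

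Secs. 2.1 and 2.2 set up the problem. Secs. 2.3 to 2.5 state the results, and Sec. 2.6 gives the algorithms. Sec. 3 compares them with earlier work. The proofs are in App. A.

## 2 Learning via Hidden Differential Equations

### 2.1 A sparse model with hidden features

Let $K$ be a field of characteristic zero, such as $\mathbb Q$ or $\mathbb R$. We use multi-index notation, with $|\gamma|=\sum_i\gamma_i$, and write $\partial_v$ for the derivative in direction $v$. The target is

$$
f(x)=g(Ax+b),\qquad g(z)=\sum_{\alpha\in S}c_\alpha z^\alpha . \tag{1}
$$

Here $A\in K^{n\times n}$ is invertible, $b\in K^n$, $|S|\le s$, $\deg g\le d$, and every $c_\alpha$ is nonzero. We call the coordinates of $z=Ax+b$ the *hidden features*. Feature $j$ is *active* if it occurs in $g$.

The learner knows the bounds $n,d,s\ge2$ and may query the exact value of $f$ at any point. Time counts queries and field operations.

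**A motivating example.** The operators $\theta_i=z_i\,\partial/\partial z_i$ satisfy $\theta_iz^\alpha=\alpha_iz^\alpha$. For $g=z_1^2z_2+z_2z_3^3$ this gives

$$
\theta_2g=g,\qquad(3\theta_1+2\theta_3)g=6g .
$$

In the observed coordinates, these are first-order equations with affine coefficients, whatever $A$ and $b$ are. At a generic point they prescribe the derivative of $f$ in two of the three directions. The values of $f$ on one generic line therefore determine $f$. In general, order $O(\log s)$ will leave only $O(\log s)$ free directions.

### 2.2 Exact learning and annihilators

We distinguish between predicting $f$ and recovering its features.

**Definition 1 (Exact learning and disentanglement).** An algorithm *learns $f$ exactly* if, with probability at least $0.99$, it outputs an arithmetic circuit computing $f$. It *disentangles* the model (1) if, with the same probability, it outputs the active features up to permutation and scaling, together with the expansion of $f$ in them.

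Let $\mathcal D_{k,\ell}$ be the space of operators

$$
P=\sum_{|\gamma|\le k}a_\gamma(x)\,\partial^\gamma,\qquad\deg a_\gamma\le\ell .
$$

Let $R_k$ be the space of forms (homogeneous polynomials) of degree $k$ in $\xi=(\xi_1,\dots,\xi_n)$.

**Definition 2 (Annihilator and symbols).** The *annihilator* of $f$ is $\mathcal A=\{P\in\mathcal D_{k,\ell}:Pf=0\}$. The *symbol* of $P$ at $p\in K^n$ is $\sigma_p(P)=\sum_{|\gamma|=k}a_\gamma(p)\xi^\gamma$. We write $\Sigma_p=\sigma_p(\mathcal A)\subset R_k$.

An invertible affine change of coordinates preserves $\mathcal D_{k,\ell}$ and acts on symbols by an invertible linear change of $\xi$.

### 2.3 Conditions for exact learnability

Our first result applies to any polynomial.

**Theorem 1 (Learning from differential equations).** *Let $f$ have degree at most $d$, and let $k,\ell\ge1$ and $m\ge0$ be given. Assume:*

1. **[Sufficiently many equations]** *There exist $p,v_1,\dots,v_m\in K^n$ such that*

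$$
\Sigma_p+\sum_{j=1}^m\langle v_j,\xi\rangle R_{k-1}=R_k . \tag{2}
$$

*Then Algorithm 1 learns $f$ exactly, with non-adaptive queries, in time polynomial in*

$$
N=\binom{n+k}{k}\binom{n+\ell}{\ell}\binom{m+d+1}{d}.
$$

Condition (2) says that every derivative of order $k$ can be obtained from the lower derivatives and their variation along $v_1,\dots,v_m$. The learner does not need to know $p$ or the $v_j$, because random choices work.

### 2.4 Learnability via hidden sparsity

Our main result is that sparsity implies (2) with logarithmic parameters. The proof uses only the following property.

**Definition 3 (Steerability).** Let $\tau\ge1$ and $0\le c<n$. A polynomial $f$ is *$(s,\tau,c)$-steerable* if there are a linear space $V\ni f$ of polynomials and vector fields $X_i=\sum_jb_{ij}(x)\partial_j$, $1\le i\le n-c$, such that:

1. **[Low dimension]** $\dim V\le s$ and $X_iV\subset V$ for all $i$.
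2. **[Low degree]** Every $b_{ij}$ is a polynomial of degree at most $\tau$.
3. **[Independence]** The vectors $X_1(p),\dots,X_{n-c}(p)$ are linearly independent at some point $p$.

For example, suppose that a Lie group of affine maps of $\mathbb R^n$ has an orbit of codimension $c$, and that the transforms of $f$ span at most $s$ dimensions. Then $f$ is $(s,1,c)$-steerable. Neither the group nor $V$ is given to the learner.

**Theorem 2 (Learning steerable polynomials).** *Every $(s,\tau,c)$-steerable polynomial satisfies (2) with*

$$
k=\lfloor\log_2s\rfloor+1,\qquad\ell=\tau k,\qquad m=k+c .
$$

*If its degree is at most $d$, it can therefore be learned exactly in time $n^{O(\tau\log s)}\,d^{O(c+\log s)}$.*

**Corollary 1 (Sparse polynomials in an unknown basis).** *Every $f$ of the form (1) can be learned exactly, with non-adaptive queries, in time $(nd)^{O(\log s)}$.*

*Proof.* Take $V=\mathrm{span}\{z^\alpha:\alpha\in S\}$ and $X_i=\theta_i$. In the observed coordinates, $\theta_i=z_i(x)\,\partial_{a_i}$, where $a_i$ is the $i$th column of $A^{-1}$. These fields preserve $V$, have affine coefficients, and are independent wherever no $z_i$ vanishes. Hence $f$ is $(s,1,0)$-steerable. ∎

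**The form of the hypothesis.** The output is an arithmetic circuit and need not have the form (1). Some such relaxation is to be expected. A learner returning the form (1) would solve the NP-hard problem of Baraskar et al. (2024b), since its answer can be checked by a randomized identity test.

### 2.5 Recovering the features up to permutation and scaling

The annihilator can also reveal the features. Here we assume access to root finding for univariate polynomials over $K$, which takes polynomial time over $\mathbb Q$. Let $e_1,\dots,e_n$ be the standard basis, and set $e_0=0$.

**Theorem 3 (Disentanglement from the annihilator).** *Let $f$ be as in (1), and let $k=\ell\ge1$ be given. Assume:*

1. **[Separation]** *$\|\alpha-\alpha'\|_1>4k$ for all distinct $\alpha,\alpha'\in S$.*

*Then the commutator $[\theta_i,P]$ lies in $\mathcal A$ for all $i$ and all $P\in\mathcal A$. Assume in addition:*

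2. **[Shift criterion]** *Let $j$ be active, and let $i\ne j$ be active or $0$. For every such pair, there are $\alpha\in S$ with $\alpha_j>0$ and a polynomial $q$ of degree at most $k$ that vanishes on $S$ but not at $\alpha+e_i-e_j$.*

*Then Algorithm 2 disentangles the model in time polynomial in $\binom{n+k}{k}$, $d$ and $s$.*

**Separation** prevents cancellations between monomials, so that an equation for $f$ holds for each monomial separately. **The shift criterion** ensures that the equations detect any mixing of one feature into another.

Both conditions hold in the random model of Baraskar et al. (2024a). There, each of the $s$ monomials is a product of $d$ variables, and all $sd$ variables are drawn independently and uniformly. The nonzero coefficients, $A$ and $b$ are arbitrary.

**Proposition 1 (Random supports).** *If $d\ge4k$, both assumptions of Thm. 3 hold in the random model with probability at least $1-n^3s\,(24k/n)^k$.*

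For $s\le n^C$ with $C$ a fixed integer, take $k=C+4$. The assumptions then fail with probability $O(1/n)$. Thus the model is disentangled in time $\mathrm{poly}(n,d)$ for every degree $d\ge4C+16$.

### 2.6 The learning algorithms

Let $D=\dim\mathcal D_{k,\ell}=\binom{n+k}{k}\binom{n+\ell}{\ell}$. Random vectors have independent uniform entries in $\{1,\dots,\rho\}$, for a sufficiently large $\rho$. Derivatives are computed from value queries by interpolation (Lemma 1).

**Algorithm 1 (Prediction).**

1. Draw $D$ random points. Compute a basis of the operators $P\in\mathcal D_{k,\ell}$ for which $Pf$ vanishes at all of them.
2. Draw random $p,v_1,\dots,v_m$. For each $|\gamma|<k$, interpolate $\partial^\gamma f(p+\sum_ju_jv_j)$ as a polynomial in $u\in K^m$.
3. Output the circuit that, on input $y$, uses the equations to extend these polynomials in the direction $y-p$. It is given by recursion (7) below.

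**Algorithm 2 (Disentanglement).**

1. Restrict $f$ to a complement of $\{v:\partial_vf=0\}$, and compute its annihilator $\mathcal A$ as above.
2. Solve a linear system for the space $\mathfrak g$ of vector fields $X$ with affine coefficients such that $[X,\mathcal A]\subset\mathcal A$.
3. Let a random element of $\mathfrak g$ act on affine functions. Take its nonconstant eigenfunctions as features, and run sparse interpolation in them.

## 3 Related work

**Worst-case learning.** Learners for multiplicity automata and branching programs (Beimel et al., 2000; Klivans and Shpilka, 2006) handle polynomials whose partial derivatives span a small space. For (1), that dimension is at most $s2^d$, and a single monomial can attain $2^d$. These learners exploit invariance of a small space under translations, which are known in advance. Thm. 2 allows the transformations to be unknown. The model (1) is also a depth-three circuit, but worst-case learners for such circuits, such as that of Karnin and Shpilka (2009), are designed for constant $s$. The quasi-polynomial hitting sets of Medini and Shpilka (2021) and Saha and Thankey (2021) test whether $f$ is zero, and do not provide a predictor.

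**Recovering a hidden basis.** The closest result to Thm. 3 is due to Baraskar et al. (2024a). They recover the basis in time $(nd)^{O(t)}$ when any two monomials share fewer than $t\le d/3$ factors, and they apply this to random sparse polynomials. For $\sqrt n\le d\le n$, two random monomials share on the order of $d^2/n$ factors. That running time is therefore not polynomial once $d$ grows faster than $\sqrt n$. Separation allows two monomials to share all but $O(k)$ of their factors.

Finding hidden coordinates by diagonalizing a Lie algebra is a method of Kayal (2012), who uses the symmetries of $f$ itself. We use the symmetries of its annihilator, which contain every $\theta_i$ even when $f$ has no continuous symmetry. Garg et al. (2020) use decompositions of spaces of derivatives for learning under non-degeneracy assumptions. Our proof of Thm. 3 first shows that a linear space splits along the hidden coordinates, then excludes off-diagonal maps by a combinatorial criterion. Lachapelle et al. (2022) use this two-stage argument for spans of Jacobians in nonlinear ICA.

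**Differential equations.** Forbes (2015) used the operators $z^\gamma\partial^\gamma$ to study translated sparse polynomials in identity testing. García-Marco et al. (2017) learn univariate sums of affine powers by finding a differential equation that they satisfy. Guo et al. (2019) rebuild a polynomial degree by degree from a relation among its derivatives. The recursion in Thm. 1 is the formal Cauchy–Kovalevskaya recursion, and Lemma 2 is a consequence of the hyperplane restriction theorem of Green (1989), for which we give a direct proof. Steerable functions come from Freeman and Adelson (1991), and their Lie-theoretic description from Hel-Or and Teo (1998). The new step is to combine the dimension bound on $V$ with hyperplane restriction. This makes the learned equations sufficient for prediction in the worst case.

## 4 Conclusion

Sparse polynomials remain learnable in quasi-polynomial time when their basis is hidden, although finding that basis is NP-hard. Their differential equations are enough to predict, and for random supports they also identify the features in polynomial time. Our results require exact value queries in characteristic zero. We do not obtain polynomial time in the worst case, and we do not analyze noisy answers. Both are natural next questions.

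## A Theory

### A.1 Technical lemmas

We use two standard results. By the Schwartz–Zippel lemma, a nonzero polynomial of degree at most $e$ vanishes at a uniform point of $\{1,\dots,\rho\}^n$ with probability at most $e/\rho$. By Zippel (1979), an $s$-sparse polynomial of degree at most $d$ in known coordinates can be interpolated in time $\mathrm{poly}(n,d,s)$, with any prescribed constant failure probability.

**Lemma 1 (Interpolation).** *Evaluation on $\Delta_k=\{\gamma\in\mathbb N^n:|\gamma|\le k\}$, or on any translate of it, is a bijection from polynomials of degree at most $k$ to $K^{\Delta_k}$. If $\deg f\le d$, all derivatives $\partial^\gamma f(x)$ with $|\gamma|\le k$ can be computed by linear algebra from $(d+1)\binom{n+k}{k}$ non-adaptive queries.*

*Proof.* The polynomial $\prod_i\binom{y_i}{\gamma_i}$ has degree $|\gamma|$ and equals $1$ at $y=\gamma$. It vanishes at $\beta\in\mathbb N^n$ unless $\beta\ge\gamma$ coordinatewise. The evaluation matrix of these polynomials is thus triangular with unit diagonal. Translation preserves degree, so the first claim follows.

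For each $v\in\Delta_k$, interpolate $t\mapsto f(x+tv)$ from $d+1$ values. The sum of its coefficients of degree at most $k$ is $\sum_{|\gamma|\le k}\partial^\gamma f(x)v^\gamma/\gamma!$. By the first claim, these sums determine the derivatives. ∎

**Lemma 2 (Few directions complete a large subspace).** *Let $k\ge1$, and let $W\subset R_k$ be a subspace of codimension less than $\binom{m+k}{k}$. Then there exist $v_1,\dots,v_m$ with $W+\sum_j\langle v_j,\xi\rangle R_{k-1}=R_k$.*

*Proof.* For a space $E$ of degree-$k$ forms in $x$, let

$$
E(v_1,\dots,v_m)=\{h\in E:\partial_{v_j}h=0\text{ for all }j\}.
$$

The pairing $(q,h)\mapsto q(\partial)h$ between $R_k$ and the degree-$k$ forms in $x$ is perfect. The orthogonal complement of $W+\sum_j\langle v_j,\xi\rangle R_{k-1}$ is $W^\perp(v_1,\dots,v_m)$. It therefore suffices to prove the following claim for all $k,m\ge0$:

> If $E(v_1,\dots,v_m)\ne0$ for every $m$-tuple, then $\dim E\ge\binom{m+k}{k}$.

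We use induction on $k+m$. If $k=0$ or $m=0$, the claim says only that $E\neq0$. Otherwise, choose a tuple minimizing $\dim E(v_1,\dots,v_m)$, and call the minimum $\mu\ge1$. Choose a nonzero $h$ in this space and a vector $v$ with $\partial_vh\ne0$. Put $E'=E(v)$ and $E''=\partial_vE$.

The space $E'$ satisfies the hypothesis with parameters $(k,m-1)$, since $v$ can be appended to any $(m-1)$-tuple.

We show that $E''$ satisfies it with parameters $(k-1,m)$. The tuples with $\dim E(v_1,\dots,v_m,v)<\mu$ form a Zariski-open set, which contains the chosen tuple. For every tuple in this set, $\dim E(v_1,\dots,v_m)\ge\mu$. Hence some $h'\in E(v_1,\dots,v_m)$ has $\partial_vh'\ne0$, and $\partial_vh'$ lies in $E''(v_1,\dots,v_m)$. The condition $E''(v_1,\dots,v_m)\ne0$ is defined by the vanishing of minors. It holds on a nonempty Zariski-open set and $K$ is infinite, so it holds for all tuples.

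By rank–nullity and induction,

$$
\dim E=\dim E'+\dim E''\ge\binom{m+k-1}{k}+\binom{m+k-1}{k-1}=\binom{m+k}{k}.\qquad∎
$$

### A.2 Proof of exact learnability (Thm. 1)

The first two steps show that the learner collects the right data. The last two build the circuit. Take $\rho=200D(d+\ell)$.

**Step 1: Computing the annihilator.** Let $W_i$ be the space of $P\in\mathcal D_{k,\ell}$ for which $Pf$ vanishes at the first $i$ random points. It contains $\mathcal A$, and Lemma 1 supplies its defining linear equations.

If $W_i\ne\mathcal A$, fix $P\in W_i\setminus\mathcal A$. The polynomial $Pf$ is nonzero and has degree at most $d+\ell$. Thus $\dim W_{i+1}<\dim W_i$, except with probability at most $(d+\ell)/\rho$. Since $\dim W_0=D$, we get $W_D=\mathcal A$ except with probability at most $1/200$.

**Step 2: Choosing the initial subspace.** Fix any basis of $\mathcal A$. Form the matrix whose rows are the coefficient vectors of the forms

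$$
\sigma_p(P)\quad(P\text{ in the basis}),\qquad\langle v_j,\xi\rangle\xi^\beta\quad(1\le j\le m,\ |\beta|=k-1). \tag{3}
$$

Condition (2) says that this matrix has full column rank, a property that does not depend on the basis. Its entries have degree at most $\ell$ in $(p,v_1,\dots,v_m)$. By assumption, some maximal minor is a nonzero polynomial, of degree at most $\ell D$. The random choice therefore satisfies (2), except with probability at most $1/200$.

Assume from now on that both steps succeed. The initial polynomials of Algorithm 1 have degree at most $d$ in $m$ variables. Lemma 1 computes them from derivatives at $\binom{m+d}{d}$ points. No query depends on an earlier answer.

**Step 3: A closed system of equations.** Let $y$ be the input of the circuit. Define

$$
\varphi(u,t)=p+\sum_{j=1}^mu_jv_j+t(y-p),\qquad w_\gamma=(\partial^\gamma f)\circ\varphi .
$$

Write $w=(w_\gamma)_{|\gamma|<k}$ and $w^+=(w_\gamma)_{|\gamma|=k}$. We know $w(u,0)$, and we want $w_0(0,1)=f(y)$.

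Each basis operator $P=\sum a_\gamma\partial^\gamma$ of $\mathcal A$ gives the first equation below. The chain rule gives the second, for $|\beta|=k-1$ and $1\le j\le m$:

$$
\sum_{|\gamma|=k}(a_\gamma\circ\varphi)\,w_\gamma=-\sum_{|\gamma|<k}(a_\gamma\circ\varphi)\,w_\gamma,
\qquad
\sum_{i=1}^n(v_j)_i\,w_{\beta+e_i}=\partial_{u_j}w_\beta . \tag{4}
$$

View (4) as a linear system for $w^+$. At $(u,t)=(0,0)$, its coefficient matrix is the matrix of (3), which has full column rank and does not depend on $y$. We can thus select, independently of $y$, a square subsystem with matrix $M(u,t)$ such that $M_0=M(0,0)$ is invertible. As a matrix of formal power series in $(u,t)$, it has the inverse

$$
M^{-1}=\sum_{r\ge0}(I-M_0^{-1}M)^rM_0^{-1}. \tag{5}
$$

The $r$th summand has no terms of total degree below $r$.

Multiplying the subsystem by (5) expresses $w^+$ linearly in $w$ and the $\partial_{u_j}w$. The chain rule also gives $\partial_tw_\beta=\sum_i(y-p)_i\,w_{\beta+e_i}$ for $|\beta|<k$. Substituting for $w^+$ yields

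$$
\partial_tw=B_0w+\sum_{j=1}^mB_j\,\partial_{u_j}w, \tag{6}
$$

where $B_0,\dots,B_m$ are known matrices of power series in $(u,t)$.

**Step 4: Solving the system.** Write $[u^\nu t^r]$ for coefficient extraction. Equation (6) gives

$$
[u^\nu t^{r+1}]\,w=\frac1{r+1}\,[u^\nu t^r]\Big(B_0w+\sum_{j=1}^mB_j\,\partial_{u_j}w\Big). \tag{7}
$$

Suppose $|\nu|+r+1\le d$. The right side uses only coefficients of $w$ with $t$-degree at most $r$ and total degree at most $d$. It uses the $B_j$ only up to total degree $d-1$. Starting from $w(u,0)$, induction on $r$ therefore computes all coefficients of $w$ of total degree at most $d$. Since $\deg w_0\le d$,

$$
f(y)=\sum_{r=0}^d[u^0t^r]\,w_0 .
$$

Each truncated series has $\binom{m+d+1}{d}$ coefficients, and only $d+1$ summands of (5) are needed. The computation thus takes $\mathrm{poly}(N)$ operations. Its only divisions are by the integers $r+1$ and those in the inversion of $M_0$, and none depends on $y$. It is therefore an arithmetic circuit in $y$, constructible in time $\mathrm{poly}(N)$ and correct for every $y$. ∎

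### A.3 Proof of the steerable case (Thm. 2)

Choose $p$ such that $X_1(p),\dots,X_{n-c}(p)$ are independent, and let $T$ be their span. The linear forms $\eta_i=\langle X_i(p),\xi\rangle$ are then independent. Let $R_k(T)\subset R_k$ be the space of degree-$k$ forms in the $\eta_i$.

**Step 1: Almost all forms are symbols.** To $q=\sum_{|\gamma|=k}q_\gamma\eta^\gamma\in R_k(T)$, associate the operator

$$
P_q=\sum_{|\gamma|=k}q_\gamma\,X_1^{\gamma_1}\cdots X_{n-c}^{\gamma_{n-c}} .
$$

Composing with one $X_i$ raises the order by at most one and the degree of the coefficients by at most $\tau$. Hence $P_q\in\mathcal D_{k,\tau k}$. Terms in which a coefficient is differentiated have order less than $k$, so $\sigma_p(P_q)=q$.

The linear map $q\mapsto P_qf$ takes values in $V$. Its kernel $W$ thus has codimension at most $s$ in $R_k(T)$. For $q\in W$ we have $P_q\in\mathcal A$, which gives $W\subset\Sigma_p$.

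**Step 2: Completing the symbols.** We have $s<2^k\le\binom{2k}{k}$. Lemma 2, applied in the variables $\eta_i$, gives $v_1,\dots,v_k\in T$ such that

$$
W+\sum_{j=1}^k\langle v_j,\xi\rangle R_{k-1}(T)=R_k(T).
$$

Let $v_{k+1},\dots,v_{k+c}$ be a basis of a complement of $T$. The degree-$k$ monomials in the $\eta_i$ and the $\langle v_{k+j},\xi\rangle$ span $R_k$. Each of them lies in $R_k(T)$ or is divisible by some $\langle v_{k+j},\xi\rangle$. This proves (2) with $m=k+c$.

Finally, $N\le(n+1)^{k+\tau k}(d+1)^{k+c+1}$, so Thm. 1 gives the stated running time. ∎

### A.4 Proof of disentanglement (Thm. 3)

The spaces $\mathcal A$ and $\mathfrak g$ do not depend on the choice of affine coordinates, so we analyze them in the coordinates $z$. Here $\partial_j$ means $\partial/\partial z_j$, and we set $z_0=1$.

**Step 1: The annihilator splits.** Give $z^\beta\partial^\gamma$ the weight $\omega=\beta-\gamma$. Decompose $P\in\mathcal A$ by weight as $P=\sum_\omega P_\omega$. Every weight satisfies $\|\omega\|_1\le2k$. Moreover, $P_\omega z^\alpha$ is a scalar multiple of $z^{\alpha+\omega}$, and it is zero if $\alpha+\omega$ has a negative entry.

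Suppose $\alpha+\omega=\alpha'+\omega'$ with $\alpha,\alpha'\in S$. Then $\|\alpha-\alpha'\|_1\le4k$, so separation forces $\alpha=\alpha'$ and $\omega=\omega'$. No two terms of $Pg=\sum_{\alpha,\omega}c_\alpha P_\omega z^\alpha$ can therefore cancel. It follows that

$$
P_\omega\in\mathcal A\ \text{ for all }\omega,\qquad Pz^\alpha=0\ \text{ for all }\alpha\in S. \tag{8}
$$

Since $[\theta_i,P]=\sum_\omega\omega_iP_\omega$, the first statement of the theorem follows.

**Step 2: Removing inactive features.** By separation, the polynomials $\partial_jg$ with $j$ active have disjoint nonempty supports, so they are linearly independent. Thus $L=\{v:\partial_vf=0\}$ consists exactly of the directions along which every active feature is constant. The learner reads $L$ off the annihilator.

On any complement of $L$, the active features form a system of affine coordinates. Each is recovered from its restriction by extending it constantly along $L$. Both assumptions persist when the inactive coordinates are dropped. We may therefore assume that all features are active.

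**Step 3: The algebra $\mathfrak g$ is diagonal.** By the Jacobi identity, $\mathfrak g$ is a Lie algebra. It contains every $\theta_i$ by Step 1, so it is invariant under the commuting maps $[\theta_i,\cdot\,]$.

These maps are simultaneously diagonal on the vector fields with affine coefficients. Their joint eigenspaces are $\mathrm{span}\{\theta_1,\dots,\theta_n\}$, of weight zero, and the lines spanned by $z_i\partial_j$ for $0\le i\le n$, $1\le j\le n$, $i\ne j$. The lines have the distinct nonzero weights $e_i-e_j$. Hence $\mathfrak g$ is spanned by the $\theta_i$ and some of the fields $z_i\partial_j$.

Suppose that $X=z_i\partial_j\in\mathfrak g$ with $i\neq j$, and take $\alpha$ and $q$ from the shift criterion. The operator $P=q(\theta_1,\dots,\theta_n)$ lies in $\mathcal D_{k,k}$ and satisfies $Pz^\beta=q(\beta)z^\beta$. Since $q$ vanishes on $S$, we have $P\in\mathcal A$, and so $[X,P]\in\mathcal A$. By (8), $[X,P]$ annihilates $z^\alpha$. But

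$$
[X,P]z^\alpha=-PXz^\alpha=-\alpha_j\,q(\alpha+e_i-e_j)\,z^{\alpha+e_i-e_j}\ne0 .
$$

This contradiction shows that $\mathfrak g=\mathrm{span}\{\theta_1,\dots,\theta_n\}$.

**Step 4: Reading off the features.** The annihilator is computed as in App. A.2. The condition $[X,\mathcal A]\subset\mathcal A$ is then a linear system of size $\mathrm{poly}(D)$ in the coefficients of $X$.

A random combination of a basis of $\mathfrak g$ has the form $X=\sum_i\lambda_i\theta_i$. Each $\lambda_i$ and each $\lambda_i-\lambda_j$ with $i\ne j$ is a nonzero linear form in the random coefficients. So $0,\lambda_1,\dots,\lambda_n$ are distinct, except with probability at most $n^2/\rho$. In that case, the eigenspaces of $X$ on affine functions are the lines spanned by $1,z_1,\dots,z_n$. Root finding and linear algebra give the features up to permutation and scaling.

In these coordinates $f$ is $s$-sparse, and sparse interpolation recovers its expansion. A sufficiently large $\rho=\mathrm{poly}(D,d,s)$ makes the total failure probability at most $0.01$. ∎

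### A.5 Proof for random supports (Prop. 1)

Let $\varepsilon=n^3s(24k/n)^k$. We may assume $\varepsilon<1$, which implies $k\ge2$ and $n>24k$. Each exponent $\alpha^1,\dots,\alpha^s$ is a sum of $d$ independent uniform draws from $\{e_1,\dots,e_n\}$.

**Step 1: Separation.** Condition on $\alpha^2$ and on all but the first $4k$ draws of $\alpha^1$. Then $\alpha^1-\alpha^2=\nu-\zeta$, where $\nu$ is the sum of the $4k$ remaining draws and $\zeta\in\mathbb Z^n$ is fixed with $\sum_i\zeta_i=4k$. Let $B=\{i:\zeta_i>0\}$.

Suppose $\|\nu-\zeta\|_1\le4k$. The positive and negative parts of $\nu-\zeta$ have equal mass, so each has mass at most $2k$. This has two consequences. First,

$$
|B|\le\sum_i\zeta_i^+\le\sum_i\nu_i+\sum_i(\zeta_i-\nu_i)^+\le6k .
$$

Second, at most $2k$ of the draws fall outside $B$, because $\nu_i\le\nu_i-\zeta_i$ for $i\notin B$.

The event thus requires at least $2k$ of the $4k$ draws to fall in a fixed set of size at most $6k$. Its probability is at most $2^{4k}(6k/n)^{2k}=(24k/n)^{2k}$. By a union bound, all pairs of exponents are at distance greater than $4k$, except with probability at most $\varepsilon^2/2\le\varepsilon/2$.

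**Step 2: The shift criterion.** For $i=0$, the polynomial $q(y)=\sum_ry_r-d$ always works. Now fix distinct $i,j\in\{1,\dots,n\}$, and order all $sd$ draws. If none equals $e_j$, feature $j$ is inactive and there is nothing to prove. Otherwise, condition on the position of the first draw equal to $e_j$, and say that it belongs to $\alpha^a$. The other draws remain independent, and each is uniform on $n$ or $n-1$ values.

Leave $k-1$ other draws of $\alpha^a$ free, and condition on all the rest. Then

$$
\beta:=\alpha^a+e_i-e_j=\beta_0+\gamma,
$$

where $\beta_0$ is fixed and $\gamma\in\Delta_{k-1}$ is random. Each value of $\gamma$ has probability at most $(k-1)!/(n-1)^{k-1}\le(2k/n)^{k-1}$.

Consider evaluation functionals on the polynomials of degree at most $k-1$. By Lemma 1, those at the points of $\beta_0+\Delta_{k-1}$ are linearly independent. So at most $s-1$ of them lie in the span of the evaluations at the fixed exponents $\alpha^{a'}$, $a'\ne a$. Except with probability at most $s(2k/n)^{k-1}$, there is therefore a polynomial $q_0$ of degree at most $k-1$ that vanishes at those exponents but not at $\beta$. The polynomial

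$$
q(y)=q_0(y)\,(y_i-\alpha^a_i)
$$

has degree at most $k$, vanishes on all of $S$, and satisfies $q(\beta)=q_0(\beta)\ne0$. Also $\alpha^a_j>0$, as required.

Summing over $i$ and $j$, the criterion fails with probability at most $n^2s(2k/n)^{k-1}\le\varepsilon/2$. ∎

### A.6 Extensions of the theory

#### A.6.1 Nonlinear mixing

**Corollary 2.** *Let $f=g\circ\Phi$, where $g$ is $s$-sparse of degree at most $d$. Suppose $\Phi:K^n\to K^n$ is invertible, and that $\Phi$ and $\Psi=\Phi^{-1}$ are polynomial maps of degree at most $r$. Given $r$, the polynomial $f$ can be learned exactly in time $n^{O(r^2\log s)}(rd)^{O(\log s)}$.*

*Proof.* Put $z=\Phi(x)$. In the observed coordinates,

$$
\theta_i=\Phi_i(x)\sum_j\frac{\partial\Psi_j}{\partial z_i}(\Phi(x))\,\frac{\partial}{\partial x_j}.
$$

The coefficients have degree at most $r+r(r-1)=r^2$. These fields preserve the span of the monomials of $g$. They are independent wherever no $\Phi_i$ vanishes, because the Jacobian of $\Psi$ is invertible. Thus $f$ is $(s,r^2,0)$-steerable of degree at most $rd$, and Thm. 2 applies. ∎

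This covers, for example, a bounded number of invertible affine layers and additive coupling layers with polynomial couplings of bounded degree.

#### A.6.2 Low-rank models in an unknown basis

Thm. 1 also applies to sums of products of univariate polynomials, which can have exponentially many monomials.

**Proposition 2.** *Let $f(x)=g(Ax+b)$ with $A$ invertible and*

$$
g(z)=\sum_{a=1}^s\prod_{i=1}^n\phi_{a,i}(z_i),\qquad\deg\phi_{a,i}\le r .
$$

*Given $r\ge1$, the polynomial $f$ can be learned exactly in time $n^{O(r\log s)}$.*

*Proof.* Let $\kappa$ be the least integer with $(4/3)^\kappa>s$. Working in the coordinates $z$, we verify (2) with $k=r\kappa+1$, $\ell=2r\kappa$ and $m=0$.

Fix a set $I$ of $\kappa$ indices. Consider the operators $\sum_{\gamma\in\{0,1\}^I}a_\gamma(z_I)\partial^\gamma$ whose coefficients have degree less than $2r$ in each variable. They form a space of dimension $(4r)^\kappa$. Each maps $\prod_{i\in I}\phi_{a,i}$ to a polynomial of degree less than $3r$ in each variable. Annihilating all $s$ of these products thus imposes at most $s(3r)^\kappa<(4r)^\kappa$ linear conditions. Some nonzero operator $P_I$ satisfies them, and then $P_Ig=0$.

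Choose a point $p$ at which the highest-order part of every $P_I$ is nonzero, and fix a monomial order. The highest-order part of $P_I$ at $p$ is a multilinear form in $(\xi_i)_{i\in I}$, so its leading monomial divides $\prod_{i\in I}\xi_i$. The operators $\partial_i^{r+1}$ also annihilate $g$. Composing any of these operators on the left with $\partial^\beta$ multiplies its highest-order part by $\xi^\beta$ and does not raise the degree of its coefficients.

Every monomial of degree $k$ is divisible by some $\xi_i^{r+1}$ or involves more than $\kappa$ variables. In either case, it is the leading monomial of an element of $\Sigma_p$. Hence $\Sigma_p=R_k$, and Thm. 1 applies with $d=nr$. ∎
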